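# Delay embedding for Lévy induced stochastic differential equations: the optimal embedding dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how many past values of one coordinate are needed to recover the state of a system driven in every direction by unobserved $\alpha$-stable noise, $1<\alpha<2$. We answer this for every real analytic drift whose solution does not explode. First, a rank condition decides whether the state can be recovered, up to the symmetries of the system. With Brownian noise it never can. Second, when the condition holds, the least number of delays giving accuracy $\varepsilon$ has exact order $\varepsilon^{-\alpha(c_*-1)}$, where the index $c_*$ is computed from derivatives of the drift. The lower bound holds for each individual system, every estimator and every fixed choice of sampling times. Finally, we find how $c_*$ depends on the state dimension $d$. It equals $\big(\frac{2+\alpha}{2-\alpha}\big)^{d-1}$ for observable linear drifts, which is the worst finite value. It has order $(\log d)^{\log_2(1+2/\alpha)}$ for almost every wide two-layer network, which is the best possible order.

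## 1 Introduction

A time series usually records one quantity from a system with many degrees of freedom. To forecast it, one commonly uses a vector of delayed values in place of the hidden state. For deterministic dynamics, Takens [2] shows that $2d+1$ delays generically suffice, and Sauer et al. [3] extend this to fractal attractors. Cao [4] gives a practical rule for choosing the number of delays, which is called the embedding dimension. Yang et al. [1] combine these tools with a neural stochastic differential equation driven by $\alpha$-stable Lévy motion. Their model, LDE-Net, forecasts stock indices better than its Brownian counterpart, and they prove that its numerical solution converges. The reconstruction step, however, rests on a theorem for systems without noise. It is not clear that the delays determine the state, how many are needed, or whether the type of noise matters.

Several works bring noise into embedding theory. Casdagli et al. [5] study how reconstruction amplifies measurement error. Stark et al. [6] prove embedding theorems for randomly forced systems, but their delay map depends on the realized forcing, which a forecaster does not see. Botvinick-Greenhouse et al. [7] embed probability measures in place of points. Ohkubo [8] argues that, for stochastic systems, delays should be used to reconstruct conditional moments.

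Control and filtering theory study a related question. Hermann and Krener [9] describe deterministic observability through iterated Lie derivatives. Van Handel [10] gives an abstract characterization of the ergodic signals that are determined by noiseless observations. Crisan et al. [11] use the information contained in quadratic variation. The work closest to ours in spirit is that of Crisan and Clark [12], who identify a diffusion from a continuously observed nonlinear function of it, with symmetry as an obstruction. For an observed coordinate with additive Brownian noise, quadratic variation carries no information. Ferrazzano and Fuchs [13] recover the noise of linear Lévy models that have a single noise source.

On the statistical side, stable noise is known to reveal the drift within a bounded time interval; see Clément and Gloter [14] and Kulyk and Masuda [15]. Todorov and Tauchen [16] estimate the scale of a pure-jump process through empirical characteristic functions, and Yan et al. [17] study its spot value. These results concern the coefficients of the observed process. To reach a hidden state, such estimates have to be applied to one another repeatedly, with input errors as large as the increments being analysed. We know of no earlier reconstruction criterion or optimal rate in this setting.

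Section 2 sets up the problem and describes the estimator. Section 3 contains the theorems and proofs, with one algebraic argument deferred to Appendix A. Section 4 works out examples, and Section 5 discusses limitations.

There are three contributions. First, we characterize the analytic systems whose state can be reconstructed under stable noise. Second, we determine their optimal embedding dimension up to constant factors. Both results are in Theorem 3.3. Third, we show that the embedding dimension is doubly exponential in $d$ for linear drifts, while its exponent is only polylogarithmic in $d$ for almost every wide network (Theorem 3.4).

## 2 Methods

### 2.1 Phase Space Reconstruction with $\alpha$-stable Lévy Motion

**The model.** Let $d\ge2$ and $1<\alpha<2$. Let $L$ be the Lévy process in $\mathbb R^d$ with $\mathbb Ee^{i\xi\cdot L_t}=e^{-t|\xi|^\alpha}$. Its Lévy measure $\nu$ is a constant multiple of $|z|^{-d-\alpha}dz$. We consider

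$$dX_t=f(X_t)\,dt+dL_t,\qquad Y_t=h(X_t),\qquad h(x)=x^1, \tag{2.1}$$

where $X_0$ has any law and is independent of $L$. This is the limiting equation of [1], with one coordinate observed. Any constant invertible noise coefficient and any nonzero linear observable reduce to (2.1) by a linear change of variables.

**Assumption 1.** The drift $f$ is real analytic on $\mathbb R^d$, and solutions of (2.1) do not explode.

The second condition holds if $x\cdot f(x)\le C(1+|x|^2)$.

**Symmetries.** Let $G$ be the group of rigid motions $g$ of $\mathbb R^d$ with $h\circ g=h$ and $f\circ g=(Dg)f$. For $g\in G$, the process $gX$ solves (2.1) with a rotated noise and has the same output $Y$. We therefore measure errors by

$$\mathsf d(\hat x,x)=\inf_{g\in G}|\hat x-gx|.$$

This is the Euclidean distance when $G$ is trivial.

**Embedding dimension.** Fix $T>0$. An *$M$-delay estimator* $\hat X$ is a Borel function of $(Y_{t_1},\dots,Y_{t_M})$, where the $t_j\in[0,T]$ are arbitrary deterministic times. Taking the supremum over all such estimators, put

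$$\Pi_M(\varepsilon)=\sup_{\hat X}\mathbb P\big(\mathsf d(\hat X,X_T)\le\varepsilon\big),\qquad M(\varepsilon)=\min\{M:\Pi_M(\varepsilon)\ge1/2\}.$$

### 2.2 Features and the Embedding Index

Write $\mathcal L\phi=f\cdot\nabla\phi$ and $\Gamma(\phi,\psi)=\nabla\phi\cdot\nabla\psi$. Set

$$p=\frac{2+\alpha}{2-\alpha},\qquad q=1+\frac2\alpha,\qquad\text{so that}\quad 2<q<3<p,\quad \frac qp=q-2.$$

A *feature* is an expression built from $h$ by finitely many applications of $\mathcal L$ and $\Gamma$. Its *cost* is defined by

$$c(h)=1,\qquad c(\mathcal L\phi)=p\,c(\phi),\qquad c(\Gamma(\phi,\psi))=q\max\{c(\phi),c(\psi)\}.$$

Features are analytic and $G$-invariant. Only finitely many have cost below a given bound.

The *embedding index* $c_*$ is the least $c$ such that the gradients of the features of cost at most $c$ span $\mathbb R^d$ at some point. If there is no such $c$, then $c_*=\infty$.

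**Remark 1:** The following heuristic explains $p$ and $q$. In a window of length $w$, the state moves by about $w^{1/\alpha}$. Increments of length $\delta$ in this window give a drift with error $\delta^{1/\alpha-1}(\delta/w)^{1/2}$ and a noise scale with error $(\delta/w)^{1/2}$. These errors equal $w^{1/\alpha}$ when $\delta=w^p$ and $\delta=w^q$, respectively.

### 2.3 The Reconstruction Algorithm

Suppose that a feature $\phi$ has an estimate $\hat\phi_j$ on each block $[j\delta,(j+1)\delta]$. Fix a small $\lambda>0$. On a window of length $w=4n\delta$, compute

$$Z_k^l=\exp\{i\lambda\delta^{-1/\alpha}(\hat\phi_{4k+l}-\hat\phi_{4k})\},\qquad l=1,2,\quad 0\le k<n,$$

and then

$$H_0=0,\qquad H_{k+1}=1+(1-Z_k^1)H_k,\qquad S=\frac1n\sum_{k=0}^{n-1}H_kZ_k^2. \tag{2.2}$$

We will show that $S$ estimates

$$P(x)=\exp\{i\mu\,\mathcal L\phi(x)-\lambda^\alpha|\nabla\phi(x)|^\alpha\},\qquad \mu=\lambda\delta^{1-1/\alpha}. \tag{2.3}$$

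Thus the phase of $S$ estimates $\mathcal L\phi$, and its modulus estimates $\Gamma(\phi,\phi)$.

**Remark 2:** The errors in $\hat\phi_j$ contribute almost the same factor to the means of $Z^1$ and $Z^2$. The recursion $H_k$ tracks the reciprocal of the mean of $Z^1$, so this factor cancels even though it is unknown. Comparing two lags is an idea familiar from [18], and the use of characteristic functions follows [16].

In summary, we start from $Y$, apply (2.2) on successively longer windows until enough features are estimated, and invert the feature map.

## 3 Theoretical Analysis

The proof has three steps. Lemma 3.1 selects coordinates among the features. Lemma 3.2 and Proposition 3.1 show that (2.2) can be iterated with no loss in the rate. Lemmas 3.3 and 3.4 lead to Proposition 3.2, where we perturb the jumps so that the final state moves while all the samples stay fixed. These results combine to give Theorem 3.3.

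We use the following known results. Here $C_b^\infty$ denotes the bounded smooth functions with bounded derivatives of all orders.

**Theorem 3.1.**

(a) [19, 20] *If $f\in C_b^\infty$, the solution of (2.1) has a Lebesgue density at each positive time.*

(b) [21, Chapters II and III] *Let $N$ be a Poisson random measure with compensator $\nu(dz)dt$. Let $\varrho_t(z)>0$ be predictable, with $\int(\varrho_t-1)^2d\nu\le C$. Then on $[0,w]$ there is a probability $\mathbb P'$ with $\mathbb E(d\mathbb P'/d\mathbb P-1)^2\le e^{Cw}-1$ under which $N$ has compensator $\varrho_t(z)\nu(dz)dt$. Moreover, an integer-valued random measure with a deterministic compensator $\nu'(dz)dt$ is Poisson.*

(c) [22] *An SDE with $C_b^\infty$ coefficients, driven by a Lévy process with moments of all orders, has a unique solution. Its semigroup preserves $C_b^\infty$, jointly in any parameters of the test function, and solves the backward Kolmogorov equation.*

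We can localize by multiplying $f$ by a smooth cutoff equal to one on a large ball. This leaves the features unchanged inside the ball, and changes the path on $[0,T]$ with arbitrarily small probability. In particular, $X_T$ has a density under Assumption 1.

**Lemma 3.1.** *There are numbers $1=c_1\le\dots\le c_d=c_*$ and a map $\Psi=(\psi_1,\dots,\psi_d)$ with $\psi_1=h$ such that:*

(i) *$\psi_i$ is a feature of cost $c_i$ if $c_i<\infty$, and a coordinate function otherwise.*

(ii) *The open set $\mathcal O=\{\det D\Psi\ne0\}$ has a null complement. Near each point of $\mathcal O$, every feature of cost $c$ is a function of the $\psi_l$ with $c_l\le c$.*

(iii) *If $c_*<\infty$, $x\in\mathcal O$, and all features agree at $x$ and $x'$, then $x'\in Gx$.*

*Proof.* List the features in order of nondecreasing cost. Keep a feature if its gradient and those of the features already kept are independent at some point. If fewer than $d$ are kept, complete the list with coordinate functions, which are given cost $\infty$. Then $\det D\Psi$ is analytic and not identically zero. On $\mathcal O$, the gradient of a discarded feature lies in the span of the gradients kept before it. This proves (i) and (ii).

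For (iii), the matrix $a=(\Gamma(\psi_i,\psi_j))$ is the same at $x$ and $x'$, so $\Psi$ is a chart near both points. In either chart,

$$\frac{\partial}{\partial\psi_i}=\sum_j(a^{-1})_{ij}\,\Gamma(\psi_j,\cdot).$$

These derivations preserve the algebra generated by the features and $1/\det a$. Hence every feature has the same Taylor series in the two charts. The transition map $g$, which sends $x$ to $x'$, therefore preserves all features. Since it preserves $a$, it is a local isometry, and so it is the restriction of a rigid motion. Since it preserves $h$ and each $\mathcal L\psi_i$, we have $h\circ g=h$ and $f\circ g=(Dg)f$ near $x$. By analyticity these identities hold everywhere. ∎

We turn to the upper bound. Until the end of Proposition 3.1, $f$ is smooth with compact support. All features then belong to the class $\mathcal S$ of smooth functions whose derivatives of positive order are bounded.

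Let $X^x$ be the solution started at $x$, with the same $L$ for all $x$. Gronwall's inequality gives $|(X_t^x-x)-(X_t^{x'}-x')|\le Ct|x-x'|$ for $t\le1$. Hence, for $\phi\in\mathcal S$,

$$\begin{gathered}|X_t^x-x|\le C(t+|L_t|),\qquad |X_t^x-X_t^{x'}|\le C|x-x'|,\\ |\phi(X_t^x)-\phi(x)-\phi(X_t^{x'})+\phi(x')|\le C|x-x'|(t+|L_t|).\end{gathered} \tag{3.1}$$

The letter $\gamma$ denotes an arbitrary exponent in $[1,\alpha)$, and constants may depend on it. We have $\mathbb E(t+|L_t|)^\gamma\le Ct^{\gamma/\alpha}$, and we often use $|v|^2\wedge1\le|v|^\gamma$. A *dyadic* number is one of $1,\frac12,\frac14,\dots$

**Definition 3.2.** A family of random variables $\xi_\delta(x)$, indexed by dyadic $\delta$ and $x\in\mathbb R^d$, is *regular* if it is tight and, for every $\gamma$,

$$\mathbb E\big[|\xi_\delta(x)-\xi_\delta(x')|^2\wedge1\big]\le C(|x-x'|+\delta^{1/\alpha})^\gamma.$$

A function $\phi\in\mathcal S$ is *readable at cost $c$* if for each dyadic $\delta$ there is a statistic $\hat\phi$ with the following two properties. It uses only the values of $Y$ on $\Delta\mathbb Z\cap[0,\delta]$, for a dyadic $\Delta\in[\delta^c/C,\delta]$. When it is applied to $Y=h(X^x)$, the errors $\delta^{-1/\alpha}(\hat\phi-\phi(x))$ form a regular family.

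The functions readable at cost $c$ form a vector space that increases with $c$. The statistic $Y_0$ shows that $h$ is readable at cost 1.

**Lemma 3.2.** *Let $\phi$ be readable, $4n\delta\le1$, $r=\delta^{1/\alpha}$ and $t_k=4k\delta$. For every sufficiently small $\lambda>0$, the statistic (2.2) satisfies*

$$S=\frac1n\sum_{k<n}P(X^x_{t_k})+n^{-1/2}\big(\mathcal E_1(x)+\mathcal E_2(x)\big),$$

*where, uniformly in $n,\delta,x,x'$,*

$$\|\mathcal E_1(x)\|_2\le C,\qquad \|\mathcal E_1(x)-\mathcal E_1(x')\|_2^2\le C(|x-x'|+r)^\gamma,\qquad \|\mathcal E_2(x)\|_2^2\le C(n^{-1}+nr^\gamma).$$

*Proof.* Let $e_j(y)$ be the normalized error of $\hat\phi_j$ when the state at time $j\delta$ is $y$. It depends only on $y$ and the increments of $L$ in block $j$. The random fields $e_j$ are independent copies of one regular family. We have $Z_0^l=e^{i\lambda U^l}$, where

$$U^l(x)=r^{-1}\big(\phi(X^x_{l\delta})-\phi(x)\big)+e_l(X^x_{l\delta})-e_0(x).$$

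By (3.1) and conditioning at time $l\delta$, the family $U^l$ is regular. For small $\lambda$ it follows that

$$\|1-Z_0^1(x)\|_2\le\tfrac12,\qquad \|Z_0^l(x)-Z_0^l(x')\|_2^2\le C(|x-x'|+r)^\gamma. \tag{3.2}$$

Now freeze the state, and put

$$\bar U^l=l\delta r^{-1}\mathcal L\phi(x)+r^{-1}\nabla\phi(x)\cdot L_{l\delta}+e_l(x)-e_0(x).$$

Taylor's formula gives

$$|U^l-\bar U^l|\le \frac Cr\int_0^{l\delta}|X_t^x-x|\,dt+\frac Cr|X^x_{l\delta}-x|^2+|e_l(X^x_{l\delta})-e_l(x)|.$$

The first term has mean $O(\delta)$. For the second we use $v\wedge1\le v^{\gamma/2}$, and for the third we use regularity and the Cauchy–Schwarz inequality. This gives $\mathbb E[|U^l-\bar U^l|\wedge1]\le Cr^{\gamma/2}$.

The variable $\bar U^2$ is a sum of independent contributions from blocks 0, 1 and 2. Those from blocks 0 and 2 together have the law of $\bar U^1$. The one from block 1 has characteristic function $P(x)$ at $\lambda$. So $\mathbb Ee^{i\lambda\bar U^2}=P(x)\,\mathbb Ee^{i\lambda\bar U^1}$, and therefore

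$$\big|\mathbb E[Z_0^2-P(x)Z_0^1]\big|\le Cr^{\gamma/2}. \tag{3.3}$$

By the Markov property, (3.2) and (3.3) also hold for $Z_k^l$ conditionally on $\mathcal F_{t_k}$, with $X_{t_k}$ as the starting point. The variable $H_k$ is $\mathcal F_{t_k}$-measurable. Hence $\|H_{k+1}\|_2\le1+\frac12\|H_k\|_2$, so that $\|H_k\|_2\le2$. Using primes for the starting point $x'$, we get in the same way

$$\|H_{k+1}-H'_{k+1}\|_2\le\tfrac12\|H_k-H_k'\|_2+C(|x-x'|+r)^{\gamma/2}.$$

Thus $\|H_k-H_k'\|_2\le C(|x-x'|+r)^{\gamma/2}$ for all $k$.

Put $P_k=P(X^x_{t_k})$ and $A_k=Z_k^2-P_kZ_k^1$. The recursion (2.2) gives the identity

$$H_kZ_k^2=P_k+H_kA_k-P_k(H_{k+1}-H_k).$$

Define $\mathcal E_1=n^{-1/2}\sum_kH_k(A_k-\mathbb E[A_k|\mathcal F_{t_k}])$. Its summands are martingale differences, $|A_k|\le2$, and $P$ is bounded and Lipschitz uniformly in $\delta$. Both bounds on $\mathcal E_1$ follow from orthogonality, (3.2) and the bounds on $H_k$.

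Summation by parts shows that the remainder is

$$n^{1/2}\mathcal E_2=\sum_{k<n}H_k\,\mathbb E[A_k|\mathcal F_{t_k}]+\sum_{k=1}^{n-1}(P_k-P_{k-1})H_k-P_{n-1}H_n.$$

Each term of the first sum has $L^2$ norm at most $Cr^{\gamma/2}$, by (3.3). The same holds in the second sum, because $|H_k|\le1+2|H_{k-1}|$ and $\mathbb E[|P_k-P_{k-1}|^2|\mathcal F_{t_{k-1}}]\le Cr^\gamma$. The last term has norm at most 2. ∎

**Proposition 3.1.** *Every feature is readable at its cost.*

*Proof.* We claim that if $\phi$ is readable at cost $c$ and $|\nabla\phi|\ge1$, then $\mathcal L\phi$ is readable at cost $pc$ and $|\nabla\phi|^2$ is readable at cost $qc$. The proposition follows by induction, using the following identities with $K$ large:

$$\mathcal L\phi=\mathcal L(Kh+\phi)-\mathcal L(Kh),$$

$$2\Gamma(\phi,\psi)=|\nabla(Kh+\phi+\psi)|^2-|\nabla(Kh+\phi)|^2-|\nabla(Kh+\psi)|^2+|\nabla(Kh)|^2.$$

To prove the claim, let $m=p$ in the first case and $m=q$ in the second. Given a dyadic $w$, let $\delta$ be the largest dyadic number not exceeding $w^m/4$. Put $n=w/(4\delta)$ and $R=w^{1/\alpha}$. Then $n^{-1}\le w$, and $nr^{\gamma'}\le CR^\gamma$ if $\gamma'$ is close enough to $\alpha$. So Lemma 3.2 shows that $\mathcal E=\mathcal E_1+\mathcal E_2$ satisfies

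$$\|\mathcal E(x)\|_2\le C,\qquad\|\mathcal E(x)-\mathcal E(x')\|_2^2\le C(|x-x'|+R)^\gamma. \tag{3.4}$$

If $m=p$, then $n^{-1/2}\le C\mu R$. Choose $\lambda$ with $\lambda\|\mathcal L\phi\|_\infty\le1$, and set

$$\Theta=(\operatorname{Re}P,\ \mu^{-1}\operatorname{Im}P),\qquad F(u,v)=\mu^{-1}\arctan(\mu v/u)=\int_0^{v/u}\frac{dt}{1+\mu^2t^2}.$$

If $m=q$, then $n^{-1/2}\le CR$. In this case set

$$\Theta=(\operatorname{Re}P,\ \operatorname{Im}P),\qquad F(u,v)=\lambda^{-2}\big(-\tfrac12\log(u^2+v^2)\big)^{2/\alpha}.$$

In both cases $F\circ\Theta$ is the function to be estimated. The range of $\Theta$ lies in a compact subset of $\{u>0\}$ in the first case, and of $\{0<u^2+v^2<1\}$ in the second. These compact sets do not depend on $\delta$. After multiplying $F$ by a fixed cutoff, both $F$ and $\Theta$ are bounded in $C^2$ uniformly in $\delta$.

Define $\hat\Theta$ like $\Theta$, with $S$ in place of $P$. The new statistic is $F(\hat\Theta)$. Its mesh is at least $\delta^c/C\ge w^{mc}/C'$, as required. Write $\hat\Theta=\Theta(x)+R\Lambda(x)$. Then

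$$\Lambda(x)=\frac1{nR}\sum_{k<n}\big(\Theta(X^x_{t_k})-\Theta(x)\big)+\tilde{\mathcal E}(x),$$

where $\tilde{\mathcal E}$ is the image of $\mathcal E$ under a real-linear map of bounded norm. By (3.1) and (3.4), the family $\Lambda$, indexed by $w$, is regular and bounded in $L^\gamma$. The normalized error is

$$\xi_w(x)=\int_0^1\nabla F\big(\Theta(x)+tR\Lambda(x)\big)\cdot\Lambda(x)\,dt=\frac{F(\Theta(x)+R\Lambda(x))-F(\Theta(x))}{R}.$$

It satisfies $|\xi_w|\le C|\Lambda|$. Changing first $\Theta(x)$ and then $\Lambda(x)$ gives

$$|\xi_w(x)-\xi_w(x')|\le C|x-x'|\,|\Lambda(x)|+C|\Lambda(x)-\Lambda(x')|.$$

Hence $\xi_w$ is regular. ∎

For the lower bound we return to Assumption 1. Let $L'$ be the symmetric pure-jump Lévy process with Lévy measure $\nu'(dz)=e^{-|z|^2}\nu(dz)$. A *triangular model* is an equation

$$dy_t=b(y_t)\,dt+\sigma(y_{t-})\,dL'_t \tag{3.5}$$

with $b,\sigma,\sigma^{-1}\in C_b^\infty$ and the following structure:

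- $b^i$ depends only on the $y^l$ with $c_l\le pc_i$;
- row $i$ of $\sigma$ depends only on the $y^l$ with $c_l\le qc_i$;
- the first row of $\sigma$ is constant.

**Lemma 3.3.** *Let $x_0\in\mathcal O$. There are a triangular model, an open set $U\ni x_0$, and a diffeomorphism $\bar\Psi$ of $\mathbb R^d$ with first component $h$, such that $\bar\Psi=\Psi$ near the compact set $\overline U$ and the following holds. The total variation distance between the law of $(\bar\Psi(X_t^x))_{t\le w}$ and the law of $(y_t)_{t\le w}$ started at $\Psi(x)$ tends to zero as $w\to0$, uniformly in $x\in U$.*

*Proof.* Cut off the nonlinear Taylor remainder of $\Psi$ outside a small ball around $x_0$. This gives a diffeomorphism $\bar\Psi$ that has first component $h$ and is affine outside the ball. Let $\bar b=\mathcal L\bar\Psi$, and let $\bar\sigma$ be the lower triangular Cholesky factor of $D\bar\Psi D\bar\Psi^{\mathsf T}$. Regard both as functions of $y=\bar\Psi(x)$.

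Near $\Psi(x_0)$, row $i$ of $\bar\sigma$ is a function of the $\Gamma(\psi_j,\psi_k)$ with $j,k\le i$. So Lemma 3.1(ii) gives the triangular structure on a small cube. Compose $\bar b$ and $\bar\sigma$ with a coordinatewise smooth truncation into this cube that is the identity on a smaller cube $Q$. This defines a triangular model. Choose $U$ so that $\bar\Psi(\overline U)$ lies in the interior of $Q$.

The maps

$$J_x(z)=\bar\sigma(\bar\Psi(x))^{-1}\big(\bar\Psi(x+z)-\bar\Psi(x)\big)$$

are uniformly bi-Lipschitz and have bounded second derivatives. Also $J_x(0)=0$, and $DJ_x(0)$ is orthogonal. Hence

$$\varrho_x(z)=e^{-|J_x(z)|^2}\Big(\frac{|z|}{|J_x(z)|}\Big)^{d+\alpha}|\det DJ_x(z)|$$

satisfies $|\varrho_x(z)-1|\le C(|z|\wedge1)$, and $J_x$ maps $\varrho_x\nu$ to $\nu'$. Apply Theorem 3.1(b) with $\varrho_{X_{t-}}$. The resulting $\mathbb P'$ is within $C\sqrt w$ of $\mathbb P$ in total variation. If $z_t$ denotes the jump of $L$ at time $t$, then under $\mathbb P'$ the points $z'_t=J_{X_{t-}}(z_t)$ are the jumps of a copy of $L'$.

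Let $\bar y=\bar\Psi(X^x)$. Itô's formula and the symmetry of $\nu$ give, in probability,

$$\bar y_t=\bar y_0+\int_0^t\bar b(\bar y_s)\,ds+\lim_{\epsilon\to0}\sum_{s\le t,\ |z_s|>\epsilon}\bar\sigma(\bar y_{s-})z'_s.$$

The conditions $|z_s|>\epsilon$ and $|z_s'|>\epsilon$ differ only when $|z_s|=\epsilon+O(\epsilon^2)$. Exchanging them changes the sum by $O(\epsilon^{2-\alpha})$ in $L^1(\mathbb P)$. Since $\mathbb P'\ll\mathbb P$ and $\nu'$ is symmetric, the limit under $\mathbb P'$ is $\int_0^t\bar\sigma(\bar y_{s-})dL_s'$. So $\bar y$ agrees with the solution of (3.5) until that solution leaves $Q$. This happens before time $w$ with probability $O(w)$. ∎

The next lemma is a version of Bismut's integration by parts formula [23]. We prove it by the martingale method of Elworthy and Li [24]. We also write $\nu'(z)$ for the density of $\nu'$, and $N'$ and $\tilde N'$ for the jump measure of $L'$ and its compensated version.

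**Lemma 3.4.** *Let $\zeta_0=0$ and*

$$d\zeta_t=B_t\,dt+\Sigma_t\,dL'_t+\int\sigma(y_{t-})V_t(z)\,N'(dt,dz), \tag{3.6}$$

*where $B_t=\sum_l\zeta^l_{t-}\partial_lb(y_{t-})$ and $\Sigma_t=\sum_l\zeta^l_{t-}\partial_l\sigma(y_{t-})$. Suppose that $V$ is predictable, is smooth in $z$, vanishes on a fixed neighbourhood of $z=0$, and satisfies $|V_t|+|\nabla_zV_t|\le C(1+|\zeta_{t-}|)(1+|z|)$. Put*

$$W_t=\int_0^t\!\!\int\frac{\operatorname{div}(V_s\nu')(z)}{\nu'(z)}\,\tilde N'(ds,dz).$$

*Then, for $0\le s_1<\dots<s_k\le w$ and $F=F(y_{s_1},\dots,y_{s_k})$ with $F\in C_b^\infty$,*

$$\mathbb E\sum_j\nabla_jF\cdot\zeta_{s_j}=-\mathbb E[FW_w].$$

*Proof.* The processes $\zeta$ and $W$ have moments of all orders. For $t\in[s_{j-1},s_j]$, write $\mathbb E[F|\mathcal F_t]=u(t,y_t;y_{s_1},\dots,y_{s_{j-1}})$. The function $u$ is smooth with bounded derivatives, by Theorem 3.1(c). Put

$$I_t=\nabla_yu\cdot\zeta_t+\sum_{i<j}\nabla_iu\cdot\zeta_{s_i}.$$

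By the chain rule, the definitions on adjacent intervals agree at their common endpoint. Differentiating the backward equation for $u$ shows that all terms in the drift of $I$ cancel, except

$$\int\nabla_yu(t,y+\sigma z)\cdot\sigma V(z)\,\nu'(z)\,dz.$$

The product of the martingales $u$ and $W$ has drift

$$\int\big(u(t,y+\sigma z)-u(t,y)\big)\operatorname{div}(V\nu')(z)\,dz.$$

The sum of these two drifts is the integral of the divergence of a smooth, rapidly decreasing field, so it vanishes. Thus $I+uW$ is a martingale starting at zero. ∎

**Proposition 3.2.** *For each triangular model and each $\eta>0$ there is $a>0$ with the following property. Let $w\le1$ and $1\le M\le w^{1-c_*}$, with no upper bound on $M$ if $c_*=\infty$. Then, for every starting point, all $t_1,\dots,t_M\in[0,w]$ and every Borel function $\Xi$,*

$$\mathbb P\big(|y_w^d-\Xi(y^1_{t_1},\dots,y^1_{t_M})|\le aw^{1/\alpha}\big)\le\eta.$$

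*Proof.* Put $R=w^{1/\alpha}$. We choose $V$ so that $\zeta_w^d$ is close to $R$, each $\zeta^1_{t_j}$ is arbitrarily small, and $W_w$ is bounded in $L^2$.

*Step 1: time scales.* Let $\Delta=w/M$ and $\tau_i=\min\{w,\Delta^{1/c_i}\}$, with $1/\infty=0$. Then $\tau_1=\Delta$, $\tau_d=w$, and

$$c_l\le mc_i\ \Longrightarrow\ \tau_l^m\le\tau_i\qquad(m=p,q). \tag{3.7}$$

The sampling times and the multiples of $\Delta$ divide $[0,w]$ into at most $2M$ cells of length at most $\Delta$. Let $t^+$ be the first cell endpoint not smaller than $t$. For a small $\kappa\in(0,\frac12)$ and for $\epsilon\in(0,\Delta)$, set

$$\delta_1(t)=\kappa(t^+-t+\epsilon),\qquad\delta_i=\kappa\tau_i\quad(i\ge2),\qquad r_i=\delta_i^{1/\alpha}.$$

Below, $C$ depends only on the model, while $C_\kappa$ may also depend on $\kappa$.

*Step 2: the perturbation.* Take a smooth radial function $\chi:\mathbb R^d\to[0,1]$, equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$. Let $\beta=\chi(1-\chi)$. Put $\theta=\zeta-(0,\dots,0,R)$, write $\Sigma^i$ for row $i$ of $\Sigma$, and define $V$ by

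$$(\sigma(y_{t-})V_t(z))^i=-\big(1-\chi(z/r_i)\big)\Sigma^i_tz-\beta(z/r_i)\theta^i_{t-}.$$

With this choice, (3.6) is a linear equation with a unique solution, and Lemma 3.4 applies. By the symmetry of $\nu'$, the equation reads

$$d\theta^i=B^i\,dt+\int\chi(z/r_i)\Sigma^iz\,\tilde N'(dt,dz)-\theta^i_{t-}\int\beta(z/r_i)\,N'(dt,dz).$$

There is $\omega>0$ such that $\int\beta(z/r)\,\nu'(dz)\ge2\omega r^{-\alpha}$ for $r\le1$. Also $\int_{|z|\le2r}|z|^2\nu'(dz)\le Cr^{2-\alpha}$. Apply Itô's formula to $g_i(t)=\mathbb E|\theta_t^i|^2$. The cross terms are odd in $z$ and vanish. Using $2\beta-\beta^2\ge\beta$ and Young's inequality, we get

$$g_i'\le-\frac{\omega}{\delta_i}g_i+C\delta_i\,\mathbb E|B^i|^2+C\delta_i^{q-2}\,\mathbb E|\Sigma^i|^2. \tag{3.8}$$

*Step 3: second moments.* Let $\mathfrak m=\max_l\tau_l^{-q}\sup_{t\le w}\mathbb E|\zeta_t^l|^2$, which is finite. The triangular structure, (3.7) and $q/p=q-2$ give

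$$\mathbb E|B^i|^2\le C\mathfrak m\tau_i^{q-2},\qquad\mathbb E|\Sigma^i|^2\le C\mathfrak m\tau_i,\qquad\Sigma^1=0. \tag{3.9}$$

For $i\ge2$, (3.8) now yields

$$g_i(t)\le g_i(0)e^{-\omega t/\delta_i}+C\kappa\mathfrak m\tau_i^q. \tag{3.10}$$

For $i=1$ and $\kappa\le\omega/4$, a large multiple of $\mathfrak m\Delta^{q-2}\delta_1(t)^2$ is a supersolution of (3.8) on each cell. It only jumps upward between cells. Hence

$$g_1(t)\le C\mathfrak m\Delta^{q-2}\delta_1(t)^2\le C\kappa\mathfrak m\tau_1^q. \tag{3.11}$$

The only nonzero initial value is $g_d(0)=R^2=w^{q-1}$. Therefore $\mathfrak m\le C\kappa\mathfrak m+4/w$, and $\mathfrak m\le8/w$ for small $\kappa$. It follows that

$$\mathbb E|\zeta_w^d-R|^2\le(e^{-\omega/\kappa}+C\kappa)R^2\le C\kappa R^2,\qquad \lim_{\epsilon\to0}\mathbb E|\zeta^1_{t_j}|^2=0. \tag{3.12}$$

*Step 4: the weight.* From the definition of $V$,

$$\frac{|\operatorname{div}(V\nu')|}{\nu'}\le C\sum_i\Big(|\Sigma^i|(1+|z|^2)\mathbf 1_{|z|\ge r_i}+\frac{|\theta^i|}{r_i}\mathbf 1_{r_i\le|z|\le2r_i}\Big).$$

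The Itô isometry gives

$$\mathbb EW_w^2\le C\sum_i\int_0^w\big(\delta_i^{-1}\mathbb E|\Sigma^i|^2+\delta_i^{-q}g_i\big)\,dt.$$

By (3.9) and (3.10), each term with $i\ge2$ is at most $C_\kappa$. By (3.11) and $2<q<3$, the term with $i=1$ is at most

$$C_\kappa\mathfrak m\Delta^{q-2}\int_0^w(t^+-t)^{2-q}dt\le C_\kappa\mathfrak mM\Delta\le C_\kappa.$$

*Step 5: conclusion.* Suppose first that $\Xi\in C_b^\infty$. Put $\xi=(y_w^d-\Xi)/(aR)$, and apply Lemma 3.4 to $F=\arctan\xi$. This gives

$$\mathbb E\,\frac{\zeta_w^d-\sum_j\partial_j\Xi\;\zeta^1_{t_j}}{1+\xi^2}=-aR\,\mathbb E[FW_w]\le C_\kappa aR.$$

The variable $\xi$ does not depend on $\epsilon$. Letting $\epsilon\to0$ and using (3.12), we obtain

$$\mathbb E(1+\xi^2)^{-1}\le C_\kappa a+C\sqrt\kappa.$$

This bound extends to Borel $\Xi$ by almost sure approximation. Its left side is at least $\frac12\mathbb P(|\xi|\le1)$. Choose $\kappa$ small, and then $a$ small. ∎

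We can now prove the main result.

**Theorem 3.3.** *Suppose that Assumption 1 holds.*

(i) *If $c_*<\infty$, put $\varepsilon_M=M^{-1/(\alpha(c_*-1))}$. Then*

$$\lim_{a\to\infty}\liminf_{M\to\infty}\Pi_M(a\varepsilon_M)=1,\qquad\lim_{a\to0}\limsup_{M\to\infty}\Pi_M(a\varepsilon_M)=0.$$

*In particular, $M(\varepsilon)\asymp\varepsilon^{-\alpha(c_*-1)}$ as $\varepsilon\to0$.*

(ii) *If $c_*=\infty$, no number of delays recovers the state:*

$$\lim_{\varepsilon\to0}\ \sup_M\ \sup_{\hat X}\ \mathbb P(|\hat X-X_T|\le\varepsilon)=0.$$

*Proof.* Fix $\eta>0$. Since $X_T$ has a density, $X_T\in\mathcal O$ almost surely.

*Upper bound.* Let $c_*<\infty$, and choose a compact $K\subset\mathcal O$ with $\mathbb P(X_T\in K)>1-\eta$. The map $\Psi$ is $G$-invariant and is a local diffeomorphism near $K$. So there is $\rho>0$ such that

$$\mathsf d(x',x)\le C|\Psi(x')-\Psi(x)|\qquad\text{if }x\in K\text{ and }\mathsf d(x',x)<\rho. \tag{3.13}$$

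The set $\{(x,x')\in K^2:\mathsf d(x',x)\ge\rho\}$ is compact. By Lemma 3.1(iii), there are a finite vector $\Phi$ of features and $\rho'>0$ such that $|\Phi(x)-\Phi(x')|\ge4\rho'$ on this set.

Localize $f$ to a ball containing $K$, changing the path with probability at most $\eta$. Apply Proposition 3.1 on windows $[T-w,T]$. Since $X_T-X_{T-w}=O_{\mathbb P}(w^{1/\alpha})$, a feature of cost $c$ is estimated at time $T$ with error $O_{\mathbb P}(w^{1/\alpha})$ from $O(w^{1-c})$ samples.

Thus a fixed number of samples gives $\hat\Phi$ with $|\hat\Phi-\Phi(X_T)|\le\rho'$, except with probability $\eta$. For large $M$, another $M/2$ samples in a window $w\asymp M^{-1/(c_*-1)}$ give $\hat\Psi$ with $|\hat\Psi-\Psi(X_T)|\le C\varepsilon_M$, except with probability $\eta$.

Take a finite $\varepsilon_M$-net of $K$. Among its points $x$ with $|\Phi(x)-\hat\Phi|\le2\rho'$, let $\hat X$ minimize $|\Psi(x)-\hat\Psi|$. If there is no such point, put $\hat X=0$. For large $M$, outside an event of probability $4\eta$, the net point nearest to $X_T$ is a candidate. Then $|\Psi(\hat X)-\Psi(X_T)|\le C\varepsilon_M$ and $|\Phi(\hat X)-\Phi(X_T)|\le3\rho'$. The second inequality gives $\mathsf d(\hat X,X_T)<\rho$, and (3.13) gives $\mathsf d(\hat X,X_T)\le C\varepsilon_M$.

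*Lower bounds.* Choose finitely many sets $U$ from Lemma 3.3 whose union contains $X_T$ with probability greater than $1-\eta$. For small $w$, the same is true of $X_{T-w}$. Condition on $\mathcal F_{T-w}$, on the event that $X_{T-w}$ lies in one of these sets. The earlier samples become constants, so $\psi_d(\hat X)$ is a Borel function of at most $M$ samples in $[T-w,T]$. Also $\bar\Psi(X_T)=\Psi(X_T)$ with conditional probability tending to one.

By Lemma 3.3 and Proposition 3.2, there are $a,w_0>0$ such that

$$\mathbb P\big(|\psi_d(\hat X)-\psi_d(X_T)|\le aw^{1/\alpha}\big)\le3\eta \tag{3.14}$$

for all $w\le w_0$, all $M$ allowed in Proposition 3.2, and all $M$-delay estimators.

If $c_*<\infty$, take $w=M^{-1/(c_*-1)}$. The feature $\psi_d$ is $G$-invariant and locally Lipschitz. Hence $|\psi_d(\hat X)-\psi_d(X_T)|\le C\,\mathsf d(\hat X,X_T)$ whenever $\mathsf d(\hat X,X_T)\le1$ and $X_T$ lies in a fixed ball of probability at least $1-\eta$. So (3.14) gives the second limit in (i).

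If $c_*=\infty$, then $\psi_d$ is a coordinate function and $M$ is unrestricted. Taking $w=w_0$ in (3.14) gives (ii). ∎

It remains to determine how large $c_*$ is.

**Theorem 3.4.**

(i) *If $c_*<\infty$, then $(\log_2d)^{\log_2q}\le c_*\le p^{d-1}$.*

(ii) *Let $f(x)=Ax$. If the first rows of $I,A,\dots,A^{d-1}$ are independent, then $G$ is trivial and $c_*=p^{d-1}$. Otherwise $c_*=\infty$.*

(iii) *Let $f(x)=\sum_{j=1}^ma_j\tanh(b_j\cdot x+e_j)$, with $a_j,b_j\in\mathbb R^d$ and $e_j\in\mathbb R$. There is $m_0(d)$ such that, for each $m\ge m_0(d)$ and Lebesgue almost all weights, $G$ is trivial and*

$$c_*\le pq^{16}(\log_2d)^{\log_2q}.$$

*Proof.* (i) Let $n_k$ be the number of features with at most $k$ nested operations. Then $n_0=1$ and $n_{k+1}\le1+n_k+n_k^2$, so $n_k+1\le2^{2^k}$. Hence one of the $d$ features $\psi_i$ has nesting depth $k\ge\log_2\log_2d$. Its cost is at least $q^k$, which gives the lower bound.

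For the upper bound, suppose that $c_{i+1}>pc_i$ for some $i<d$. By Lemma 3.1(ii), all $\mathcal L\psi_j$ and $\Gamma(\psi_j,\psi_k)$ with $j,k\le i$ are locally functions of $\psi_1,\dots,\psi_i$. By the chain rule and induction, so is every feature. This contradicts $c_*<\infty$.

(ii) Every nonconstant feature is one of the linear functions $\mathcal L^kh=(A^kx)^1$, of cost $p^k$. The value of $c_*$ follows from the Cayley–Hamilton theorem. When these functions have rank $d$, they separate points, so $G$ is trivial.

(iii) See Appendix A. ∎

## 4 Examples

### 4.1 Example 1: Reconstruction with different observables

Consider the Lorenz drift

$$f(x)=\big(10(x_2-x_1),\ 28x_1-x_2-x_1x_3,\ x_1x_2-\tfrac83x_3\big).$$

If $h=x_1$, the only nonconstant features of cost below $p^2$ are $h$ and $\mathcal Lh=10(x_2-x_1)$. The feature $\mathcal L^2h$ contains the term $-10x_1x_3$. Hence $c_*=p^2$.

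If $h=x_3$, then $\mathcal Lh=x_1x_2-\frac83x_3$ and $\Gamma(\mathcal Lh,\mathcal Lh)=x_1^2+x_2^2+\frac{64}9$. Hence $c_*=pq$. In this case the state is determined only up to the half-turn about the $x_3$-axis, but far fewer delays are needed.

### 4.2 Example 2: Reconstruction with different $\alpha$

Table 1 lists the exponent of $1/\varepsilon$ in $M(\varepsilon)$. The values are exact consequences of Theorem 3.3.

*Table 1: The exponent $\alpha(c_*-1)$.*

| System | $c_*$ | $\alpha=1.2$ | $\alpha=1.5$ | $\alpha=1.8$ |
|---|---|---|---|---|
| Observable linear, $d=2$ | $p$ | 3.6 | 9 | 32.4 |
| Lorenz, $h=x_3$ | $pq$ | 11.6 | 23 | 70.4 |
| Lorenz, $h=x_1$ | $p^2$ | 18 | 72 | 648 |

Features that do not involve $\mathcal L$ are $h$ or constants. So $c_*\ge p$ for every system, and the exponent diverges as $\alpha\to2$.

### 4.3 Example 3: Reconstruction with Brownian noise

Replace $L$ by a standard Brownian motion, and let $f$ be any locally Lipschitz drift without explosion. By Girsanov's theorem, the law of $(X_t)_{t\le T}$ is absolutely continuous with respect to the law for $f=0$. Under the latter, given $X_0$ and the whole path of $Y$, the coordinate $X^2_T$ is Gaussian with variance $T$. So the event $|\hat X-X_T|\le\varepsilon$ has probability at most $\varepsilon/\sqrt T$ under that law, for every estimator. By absolute continuity, the conclusion of Theorem 3.3(ii) holds for every such drift, even with continuous observation.

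### 4.4 Example 4: Forecasting from delays

Let $f$ satisfy Assumption 1, with Lipschitz constant $K$ and $c_*<\infty$. A forecaster who knew the state would use the conditional mean $u(X_T)$ of $Y_{T+s}$, where $u(x)=\mathbb Eh(X_s^x)$. The function $u$ is $G$-invariant and $e^{Ks}$-Lipschitz. Therefore

$$|u(\hat X)-u(X_T)|\le e^{Ks}\,\mathsf d(\hat X,X_T).$$

By Theorem 3.3, $M$ delays of the scalar series reproduce this forecast to order $\varepsilon_M$ in probability.

## 5 Conclusions and discussion

For analytic systems with additive stable noise, the index $c_*$ decides whether phase space reconstruction works and how many delays it needs. This gives a structural difference between Lévy and Brownian models, since only the former allow one coordinate to determine the state. It also shows that no finite embedding dimension is exact, in contrast with Takens' theorem. The number of delays must grow with the required accuracy, and nonlinearity of the drift can reduce the exponent from exponential to polylogarithmic in $d$.

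The results have limitations. They concern noiseless samples at high frequency, and the exponents can be large, so they do not by themselves explain the gains on daily data reported in [1]. The constants in $M(\varepsilon)\asymp\varepsilon^{-\alpha(c_*-1)}$ depend on the system, including its dimension. The feature estimates require only $\alpha$ and finitely many tuning constants, but the final inversion uses $f$.

Future work could treat measurement noise, nonlinear observables, and joint learning of the drift and the state. The range $\alpha\le1$ is also left open: there $q\ge3$, and the integral in Step 4 of Proposition 3.2 diverges.

## Appendix A

This appendix proves Theorem 3.4(iii).

### A.1 Growth of the Rank

Let $\mathcal T_k$ be the linear span of the expressions obtained from a symbol $u$ by at most $k$ nested applications of $\Gamma$. For $F\in\mathcal T_k$ and a function $u$, write $F[u]$ for the resulting function, and $F'[u]v$ for its derivative with respect to $u$ in the direction $v$. Say that $(m,N)$ is *attained at depth $k$* if there is a polynomial $u$ on $\mathbb R^m$ such that:

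- **(A1)** the vectors $\nabla F[u](0)$, $F\in\mathcal T_k$, span $\mathbb R^m$;
- **(A2)** the functionals $v\mapsto(F'[u]v)(0)$ on polynomials, $F\in\mathcal T_k$, form a space of dimension at least $N$.

**Lemma A.1.** *Suppose that $(m,N)$ is attained at depth $k$, and let $1\le n\le N-m$. Then (A1) holds at depth $k$ for some polynomial on $\mathbb R^{m+n}$, and $(m+n,\ n(n+1)/2)$ is attained at depth $k+1$.*

*Proof.* Choose $F_1,\dots,F_m\in\mathcal T_k$ whose gradients at 0 form a basis. Translation invariance gives $F'[u]\partial_ju=\partial_jF[u]$. The functionals in (A2) that vanish on $\partial_1u,\dots,\partial_mu$ form a space of dimension at least $N-m$. So there are $K_1,\dots,K_n\in\mathcal T_k$ and polynomials $v_1,\dots,v_n$ with

$$\nabla K_a[u](0)=0,\qquad(K_a'[u]v_b)(0)=\mathbf 1_{a=b}.$$

For an $n\times n$ matrix $B$, define a polynomial on $\mathbb R^m\times\mathbb R^n$ by

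$$u_B(x,y)=u(x)+\sum_{i,a}B_{ia}y_iv_a(x).$$

Products of two $y$-derivatives have degree at least two in $B$. By induction on the expression $F$,

$$F[u_B]=F[u]+\sum_{i,a}B_{ia}y_i\,F'[u]v_a+(\text{terms of degree at least 2 in }B).$$

Therefore

$$\nabla F_j[u_B](0)=(\nabla F_j[u](0),0)+O(|B|),\qquad\nabla K_a[u_B](0)=(0,B_{\cdot a})+O(|B|^2).$$

These $m+n$ vectors are independent for $B=tI$ with $t>0$ small. This proves (A1).

Next, $\Gamma(K_a,K_b)[u_B](0)$ equals $(B^{\mathsf T}B)_{ab}$ plus terms of degree at least three in $B$. The differential of this matrix at $B=tI$ is $E\mapsto t(E+E^{\mathsf T})+O(t^2|E|)$. For small $t$ it maps onto the symmetric matrices. Hence the $n(n+1)/2$ expressions $\Gamma(K_a,K_b)\in\mathcal T_{k+1}$ with $a\le b$ give independent functionals in (A2). ∎

To start the induction, take $m=1$ and $u(x)=x$. Let $F_0=u$ and $F_{j+1}=\Gamma(u,F_j)$. Then $F_0'[u]v=v$, and $F_j'[u]v=2v^{(j)}$ for $j\ge1$. So $(1,16)$ is attained at depth 15.

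Put $N_j=8\cdot2^{2^j}$, $m_0=1$ and $m_{j+1}=N_j$. Then $N_j-m_j\ge N_j/2$ and $N_{j+1}=N_j^2/8$. By Lemma A.1, $(m_j,N_j)$ is attained at depth $15+j$, and (A1) holds at that depth in every dimension from $m_j$ to $N_j$. Hence, for every $d\ge2$, some polynomial on $\mathbb R^d$ satisfies (A1) at depth

$$k=15+\lceil\log_2\log_2d\rceil.$$

Now take $u=f^1=\mathcal Lh$, which is a feature of cost $p$. If (A1) holds for this $u$ at depth $k$, then

$$c_*\le pq^k\le pq^{16}(\log_2d)^{\log_2q}. \tag{A.1}$$

### A.2 Two-layer Networks

Condition (A1) involves only the derivatives of $f^1$ at 0 up to some finite order $s$. The $s$-jets of the functions $\tanh(b\cdot x+e)$ span the space of all $s$-jets. Indeed, a functional annihilating them gives an identity $\sum_{j\le s}Q_j(b)\tanh^{(j)}(e)=0$ for all $b$ and $e$, where $Q_j$ is a homogeneous polynomial of degree $j$. This forces every $Q_j$ to vanish.

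So, for all large widths, some choice of weights reproduces the jet found in Section A.1. The corresponding determinant in (A1) is analytic in the weights and not identically zero. Thus (A.1) holds for almost all weights.

Finally, let the width be at least $d$. For almost all weights, the numbers $a_j^1$ are nonzero, the norms $|b_j|$ are distinct and nonzero, and the $b_j$ span $\mathbb R^d$. Put $\ell_j(x)=b_j\cdot x+e_j$. Any $g\in G$ preserves the feature $f^1$, so

$$\sum_ja_j^1\big(\tanh(\ell_j\circ g)-\tanh\ell_j\big)=0.$$

Hyperbolic tangents of nonconstant affine functions are linearly independent, provided no two of the functions agree up to sign [25]. The gradients of $\ell_j\circ g$ and $\ell_j$ both have norm $|b_j|$, and these norms are distinct. So each summand vanishes separately. Hence $\ell_j\circ g=\ell_j$ for all $j$, and $g$ is the identity. ∎
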